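# A quantitative uniform boundedness principle for subdifferentials and monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be monotone operators on the open unit ball of a $p$-smooth Banach space, $1<p\le 2$, and suppose that $T_n$ is not bounded by $L_n$ on any ball of radius $r_n$. We look for a single point $x$ with $\operatorname{dist}(0,T_n(x))\ge L_n/4$. For subdifferentials this can be achieved for all $n$ if $\sum r_n^{p-1}$ is small. For general monotone operators it can be achieved for all $n$ outside a set of density zero if $r_n=O(n^{-\sigma})$ with $\sigma>2/(p-1)$, and for all $n$ if $\sum r_n^\alpha$ is small, where $\alpha<(p-1)/(p+1)$. The first two exponents are optimal in $L_p$; the optimality of the third is left open. The proofs also show that a monotone operator on an open subset of such a space is pointwise $\alpha$-Hölder on a dense set for every $\alpha<(p-1)/(p+1)$, and that this fails in $L_p$ for every $\alpha>(p-1)/(p+1)$. In infinite-dimensional separable Hilbert space the critical Hölder exponent is thus $1/3$.

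*Keywords:* monotone operators, subdifferentials of convex functions, uniform boundedness, plank theorems, uniformly smooth spaces

*Classification:* Primary 47H05, 52A41; Secondary 46B20, 26B25

Throughout, $X$ is a real Banach space and $B$ is its open unit ball. A *monotone operator on* $U\subset X$ assigns to each $x\in U$ a nonempty set $T(x)\subset X^*$ so that $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. A single-valued monotone operator will be called a *monotone map*. Put
$$\lambda_T(x)=\operatorname{dist}\bigl(0,T(x)\bigr).$$
When $T=\partial f$ for a continuous convex function $f$, we write $\lambda_f$. Veselý [15] proved that
$$\lambda_f(x)=\sup_{\|v\|=1}\ \liminf_{s,t\to0+}\frac{|f(x+tv)-f(x-sv)|}{t+s}. \tag{1}$$
Using his uniform boundedness principle for monotone operators [16], he deduced that pointwise bounds on the numbers (1) make a family of continuous convex functions on a barrelled normed space locally uniformly Lipschitz. These principles give no information about the size of the neighborhoods. Our purpose is to find out which radii occur in a quantitative principle of this kind.

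Let $0<r\le1$. We call a monotone operator $T$ on $B$ *large at scale $r$* if every open ball of radius $r$ contained in $B$ has a point $y$ with $\|y^*\|>1$ for some $y^*\in T(y)$. Such an operator is also large at every greater scale. For $T=\partial f$ the condition says that $f$ is not $1$-Lipschitz on any of these balls. An arbitrary bound $L>0$ in place of $1$ is treated by considering $T/L$. The problem is the following.

*Suppose that $T_n$ is large at scale $r_n$ for $n=1,2,\dots$ How fast must $r_n$ decrease for there to be one point $x\in B$ with $\lambda_{T_n}(x)\ge1/4$ for all, or almost all, $n$?*

The closest earlier results are the plank theorems. If $f_n=2\operatorname{dist}(\cdot,C_n)$ for closed convex sets $C_n$, we are asking for a point outside a sequence of sets with small inradii. The condition $\sum r_n<1$ suffices for planks in Hilbert space by Bang [3], for planks in any Banach space by Ball [1], and for convex bodies in Hilbert space by Kadets [6]. Ball's theorem is a quantitative form of the linear Banach–Steinhaus theorem.

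The sets $\{\lambda_T<1/4\}$ need not be convex, and the answer changes in two ways. It depends on the smoothness of the space, and it distinguishes subdifferentials from other monotone operators. For $r_n=cn^{-\sigma}$, with $c$ small enough in the positive statements, Theorems 2 and 3 give the following.

| Operators and conclusion | True in $p$-smooth spaces | False in $L_p$ |
|---|---|---|
| subdifferentials, all $n$ | $\sigma>1/(p-1)$ | $\sigma<1/(p-1)$ |
| monotone, all $n$ outside a set of density zero | $\sigma>2/(p-1)$ | $\sigma<2/(p-1)$ |
| monotone, all $n$ | $\sigma>(p+1)/(p-1)$ | $\sigma<2/(p-1)$ |

We do not close the gap in the last row. In particular, however, summable radii do not suffice for monotone operators on Hilbert space. Radii $6^{-n}$ suffice in every Banach space, and in $L_1$ no subexponential decay suffices, even for subdifferentials.

Behind the last two rows is a fact about a single operator. A monotone operator on an open subset of an Asplund space is single-valued and norm continuous at the points of a residual set (Kenderov [7]; see also Preiss and Zajíček [12]). In finite dimensions it is differentiable almost everywhere (Mignot [9]). In Hilbert space the subdifferential of a continuous convex function is pointwise Lipschitz on a dense set (Fabian [5]). Corollary 2 shows that this last statement fails for monotone operators, and it identifies the critical Hölder exponent. We know of no earlier determination of this exponent.

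From now on $1<p\le2$ unless stated otherwise, and
$$q=\frac p{p-1},\qquad \gamma=\frac{p-1}{p+1}=\frac1{2q-1}.$$
The space $X$ is *$p$-smooth* if, for some $K\ge2$,
$$\|z+h\|^p+\|z-h\|^p\le2\|z\|^p+K\|h\|^p\qquad(z,h\in X). \tag{2}$$
Then $X$ is reflexive, and by duality (see [2]) there is $\kappa>0$ with
$$\Bigl\|\frac{u^*+v^*}2\Bigr\|^q+\kappa\|u^*-v^*\|^q\le\frac{\|u^*\|^q+\|v^*\|^q}2\qquad(u^*,v^*\in X^*). \tag{3}$$
For independent symmetric random signs $\epsilon_n$, induction in (2) gives
$$\mathbf E\Bigl\|\sum\epsilon_nh_n\Bigr\|^p\le K\sum\|h_n\|^p. \tag{4}$$
The space $L_p$ is $p$-smooth. Every superreflexive space has an equivalent norm that is $p$-smooth for some $p$ [11].

The first lemma is a quantitative form of the slicing argument used in [7] and [12].

**Lemma 1.** *Let $X$ be $p$-smooth. There is a constant $C_0$ with the following property. If $S:B\to X^*$ is a monotone map with $\|S(\cdot)\|\le1$ and $0<\theta\le1/256$, then there is an open ball $V\subset\frac12B$ of radius $\theta$ such that $\operatorname{diam}S(V)\le C_0\theta^\gamma$.*

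**Proof:** Put $\delta=\theta^{q\gamma}$, so that $\theta\le\delta\le1/16$. The function $m(t)=\sup_{\|y\|<t}\|Sy\|$ is nondecreasing, with values in $[0,1]$. At least $1/(8\delta)$ of the intervals $[2j\delta,2(j+1)\delta]$, $j\ge1$, lie in $(0,1/2]$. Hence there is $t>0$ with
$$t+2\delta\le\tfrac12,\qquad m(t+2\delta)\le m(t)+8\delta .$$
Choose $y$ with $\|y\|<t$ and $\|Sy\|\ge m(t)-\delta$. Choose a unit vector $e$ with $\langle e,Sy\rangle=\|Sy\|$. Let $V$ be the open ball with center $y+\delta e$ and radius $\theta$.

Fix $w\in V$ and write $\Delta=Sw-Sy$. Since $\|w\|<t+2\delta$, we have $\|Sw\|\le\|Sy\|+9\delta$. Monotonicity gives $\langle w-y,\Delta\rangle\ge0$, and so $\delta\langle e,\Delta\rangle\ge-\theta\|\Delta\|$. Testing at $e$, we get
$$\Bigl\|\frac{Sw+Sy}2\Bigr\|\ge\|Sy\|-\frac{\theta}{2\delta}\|\Delta\|.$$
The function $s\mapsto s^q$ is $q$-Lipschitz on $[0,1]$, so (3) yields
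$$\kappa\|\Delta\|^q\le q\Bigl(9\delta+\frac\theta{2\delta}\|\Delta\|\Bigr).$$
Thus $\|\Delta\|$ is at most a constant multiple of $\max\{\delta^{1/q},(\theta/\delta)^{1/(q-1)}\}$. Both of these numbers equal $\theta^\gamma$. $\square$

**Theorem 1.** *Let $X$ be $p$-smooth and $0<\alpha<\gamma$. There is a constant $C_\alpha$, depending only on $X$ and $\alpha$, with the following property. If $U\supset B$ and $S:U\to X^*$ is a monotone map with $\|S(\cdot)\|\le1$, then there is $x$ with $\|x\|\le1/2$ such that*
$$\|Sy-Sx\|\le C_\alpha\|y-x\|^\alpha\qquad\text{for every }y\in U. \tag{5}$$

**Proof:** Fix $\theta\le1/256$ with $C_0\theta^\gamma\le\theta^\alpha$. Starting from $V_0=B$, we construct open balls $V_j$ with centers $z_j$ and radii $\theta^j$ such that $\operatorname{diam}S(V_j)\le2\theta^{j\alpha}$. Given $V_j$, apply Lemma 1 to the map
$$y\mapsto\frac{S(z_j+\theta^jy)-Sz_j}{2\theta^{j\alpha}} .$$
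This produces $V_{j+1}$ inside $z_j+\frac12\theta^jB$.

The centers converge to a point $x$ with $\|x-z_j\|\le\theta^j/2$ for all $j$. Therefore $\|Sy-Sx\|\le2\theta^{j\alpha}$ whenever $\|y-x\|<\theta^j/2$. Together with the trivial bound $\|Sy-Sx\|\le2$, this proves (5) with $C_\alpha=2(2/\theta)^\alpha$. $\square$

Our operators may be unbounded. The next lemma replaces each of them by a bounded map that increases steeply across every point where $\lambda_T$ is small.

**Lemma 2.** *Let $X$ be reflexive, and let $T$ be a monotone operator on $B$ that is large at a scale $r\le1/2$. There is a monotone map $S:X\to X^*$ with $\|S(\cdot)\|\le1$ such that, whenever $\|x\|\le1/2$ and $\lambda_T(x)<1/4$, some $g\in X$ satisfies*
$$\|g\|\le4r,\qquad\langle g,S(x+g)-S(x-g)\rangle\ge r. \tag{6}$$
*If $T$ is the subdifferential of a continuous convex function, then $S$ can be taken to be a selection of $\partial F$, where $F:X\to\mathbf R$ is convex and $1$-Lipschitz.*

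**Proof:** If $\lambda_T\ge1/4$ everywhere, take $S=0$. Otherwise, let $\bar T$ be a maximal monotone extension of $T$. Let $N$ be the normal cone operator of the closed unit ball of $X^*$; its values are subsets of $X$. The domain of $\bar T^{-1}$ meets the interior of this ball, so
$$\bar S=(\bar T^{-1}+N)^{-1}$$
is maximal monotone by Rockafellar's sum theorem [14]. Its range lies in the closed unit ball. A maximal monotone operator with bounded range on a reflexive space is everywhere defined [13], so $\bar S$ has a selection $S$ on $X$. By definition,
$$y^*\in\bar S(y)\iff y^*\in\bar T(y)\qquad\text{provided }\|y^*\|<1. \tag{7}$$
If $T=\partial f$, take $\bar T=\partial\bar f$, where $\bar f$ is the lower semicontinuous hull of $f$ extended by $+\infty$. Then $\bar S$ is the subdifferential of the $1$-Lipschitz function $F(y)=\inf_z(\bar f(z)+\|y-z\|)$.

Now let $\|x\|\le1/2$ and $x^*\in T(x)$ with $\|x^*\|<1/4$. The ball $x+rB$ contains a point $y_0$ with some $y_0^*\in T(y_0)$ of norm greater than $1$. Choose a unit vector $e$ with $\langle e,y_0^*\rangle>1$, and $t>0$ so small that $y=y_0+te\in x+rB$. If $\|Sy\|<1$, then (7) and monotonicity would give $\langle e,Sy\rangle\ge\langle e,y_0^*\rangle>1$, which is impossible. Hence $\|Sy\|=1$.

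Take a unit vector $u$ with $\langle u,Sy\rangle=1$, and put $g=y-x+3ru$. Then $\|g\|\le4r$. Monotonicity gives $\langle u,S(x+g)\rangle\ge1$, so
$$\langle g,S(x+g)\rangle\ge3r-\|y-x\|\ge2r.$$
By (7) we have $x^*\in\bar S(x)$, and therefore $\langle g,S(x-g)\rangle\le\langle g,x^*\rangle\le r$. This proves (6). $\square$

We come to the uniform boundedness principle. In part (a), the Borwein–Preiss principle plays the role of the maximization in the proofs of Bang and Kadets.

**Theorem 2.** *Let $(T_n)$ be a finite or infinite sequence of monotone operators on $B$, where $T_n$ is large at scale $r_n$. For $x\in B$ put*
$$Z(x)=\{n\mid\lambda_{T_n}(x)<1/4\}.$$
*In* (a)–(c), *assume that $X$ is $p$-smooth.*

(a) *There is $c=c(X,p)>0$ such that, if the $T_n$ are subdifferentials of continuous convex functions and $\sum r_n^{p-1}\le c$, then $Z(x)=\emptyset$ for some $x\in B$.*

(b) *For $0<\alpha<\gamma$ there is $c=c(X,\alpha)>0$ such that, if $\sum r_n^\alpha\le c$, then $Z(x)=\emptyset$ for some $x\in B$.*

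(c) *If $r_n=O(n^{-\sigma})$ for some $\sigma>2/(p-1)$, then $Z(x)$ has density zero for some $x\in B$.*

(d) *In any Banach space, if $r_n\le6^{-n}$ for all $n$, then $Z(x)=\emptyset$ for some $x\in B$.*

**Proof:** In (a) and (b) we take $c$ so small that all $r_n\le1/2$. In (c) we may discard finitely many indices and increase the radii, so we assume $r_n=An^{-\sigma}\le1/2$ for a constant $A$. Let $S_n$ be given by Lemma 2. Once $x$ is chosen, $g_n$ will denote a vector satisfying (6) for the index $n\in Z(x)$.

(a) Here $S_n$ is a selection of $\partial F_n$, and we may assume $F_n(0)=0$. Put $w_n=r_n^{p-1}/c$. The function $F=\sum w_nF_n$ is convex and $1$-Lipschitz. Hence $\varphi=\|\cdot\|^p-F$ satisfies $\varphi(0)<\inf\varphi+1$.

By the Borwein–Preiss principle [4, Theorem 2.6], there are a point $x$ with $\|x\|<1/2$, a convergent sequence $(v_k)$, and numbers $\mu_k\ge0$ with sum $1$, such that
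$$\varphi+2^p\sum_k\mu_k\|\cdot-v_k\|^p$$
attains its minimum at $x$. It follows from (2) that
$$F(x+h)+F(x-h)-2F(x)\le5K\|h\|^p\qquad(h\in X).$$
Suppose that $n\in Z(x)$. The subgradient inequality gives
$$F_n(x+2g_n)-F_n(x)\ge\langle g_n,S_n(x+g_n)+S_nx\rangle,$$
$$F_n(x)-F_n(x-2g_n)\le\langle g_n,S_nx+S_n(x-g_n)\rangle .$$
By (6), the second difference of $F_n$ at $x$ with step $2g_n$ is at least $r_n$. The second differences of the other summands are nonnegative. Hence $w_nr_n\le5K(8r_n)^p$, which is impossible if $c<1/(320K)$.

(b) Put $w_n=r_n^\alpha/c$, and let $x$ be given by Theorem 1 for $S=\sum w_nS_n$. If $n\in Z(x)$, then (5), (6) and the monotonicity of the other summands give
$$w_nr_n\le\langle g_n,S(x+g_n)-S(x-g_n)\rangle\le2C_\alpha(4r_n)^{1+\alpha}.$$
This is impossible if $c<1/(32C_\alpha)$.

(c) We have $1-(1+\gamma)/p=\gamma$, and the hypothesis on $\sigma$ says that $1-\sigma\gamma<\gamma$. So we can fix $\alpha\in(0,\gamma)$ and $\eta>0$ with
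$$1+\eta-\sigma\alpha<\beta:=1-\frac{1+\alpha}p. \tag{8}$$
Note that $\beta>0$. Let $w_n$ be proportional to $n^{-1-\eta}$, with sum $1$. Let $x$ be given by Theorem 1 for $S=\sum w_nS_n$. Fix $N$, let $G=Z(x)\cap[N,2N)$, and consider the random vector
$$h=2\sum_{n\in G}\epsilon_ng_n .$$
Since $\mathbf Eh=0$, monotonicity gives $\mathbf E\langle h,S_n(x+h)\rangle\ge0$ for every $n$. We claim that
$$\mathbf E\langle h,S_n(x+h)\rangle\ge r_n/2\qquad\text{for }n\in G. \tag{9}$$

Write $h=y+2\epsilon_ng_n$, where $y$ has mean zero and is independent of $\epsilon_n$. Monotonicity between the points $x+h$ and $x+\epsilon_ng_n$, together with (6), yields
$$\mathbf E\langle y+\epsilon_ng_n,S_n(x+h)\rangle\ge\mathbf E\langle\epsilon_ng_n,S_n(x+\epsilon_ng_n)\rangle\ge r_n/2 .$$
Monotonicity between the points $x+y\pm2g_n$ yields $\mathbf E\langle\epsilon_ng_n,S_n(x+h)\rangle\ge0$. Adding the two inequalities proves (9).

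From (9), (5) and (4) we obtain
$$\frac12\sum_{n\in G}w_nr_n\le\mathbf E\langle h,S(x+h)-Sx\rangle\le C_\alpha\mathbf E\|h\|^{1+\alpha}\le C_\alpha\Bigl(K\sum_{n\in G}(8r_n)^p\Bigr)^{(1+\alpha)/p}.$$
Consequently $|G|^\beta=O(N^{1+\eta-\sigma\alpha})$. By (8), $|G|=o(N)$, so $Z(x)$ has density zero.

(d) Let $r=6^{-n}$, and let $V\subset B$ be an open ball of radius $6r$. At distance less than $r$ from its center there is a point $y$ with some $y^*\in T_n(y)$, $\|y^*\|>1$. Choose a unit vector $e$ with $\langle e,y^*\rangle\ge\frac34\|y^*\|$. The closed ball $W$ with center $y+4re$ and radius $r$ lies in $V$. For $z\in W$ and $z^*\in T_n(z)$,
$$5r\|z^*\|\ge\langle z-y,z^*\rangle\ge\langle z-y,y^*\rangle\ge2r .$$
So $\lambda_{T_n}\ge2/5$ on $W$. Start with $V=B$ and $n=1$, and continue with the interior of $W$ at the next step. The nested closed balls have a common point. $\square$

By (1), the following consequence involves only the values of the functions.

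**Corollary 1.** *Let $X$ be $p$-smooth, let $L>0$, and let $f_1,\dots,f_N$ be continuous convex functions on $B$. Suppose that $\min_n\lambda_{f_n}(x)\le L$ for every $x\in B$. Then one of the functions is $5L$-Lipschitz on a ball of radius $(c/N)^{1/(p-1)}$, where $c$ is the constant of Theorem 2*(a).

**Proof:** Otherwise Theorem 2(a), applied to the functions $f_n/(5L)$, gives a point where all $\lambda_{f_n}\ge5L/4$. $\square$

We turn to the examples. Put $J(a)=|a|^{p-1}\operatorname{sgn}a$. The next lemma rests on the refinement of Young's inequality due to Kittaneh and Manasrah [8], whose short proof we include.

**Lemma 3.** *Let $u,v\ge0$ and $a,b\in\mathbf R$, and put $P=|a|^{p/2}$, $Q=|b|^{p/2}$. Then*
$$q(ua-vb)(Ja-Jb)\ge(u+v)(P-Q)^2+(u-v)(P^2-Q^2)=2(P-Q)(uP-vQ).$$

**Proof:** Let $Y(a,b)=|a|^p/p+|b|^p/q-aJb$. Comparing the coefficients of $u$ and $v$ gives
$$(ua-vb)(Ja-Jb)=uY(a,b)+vY(b,a)+\tfrac1q(u-v)(P^2-Q^2).$$
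The weighted inequality of arithmetic and geometric means gives
$$\frac{P^2}p+\frac{Q^2}q-\frac{(P-Q)^2}q=\Bigl(\frac1p-\frac1q\Bigr)P^2+\frac2q\,PQ\ge P^{2/p}Q^{2/q}\ge aJb .$$
Thus $Y(a,b)\ge(P-Q)^2/q$, and by symmetry the same holds for $Y(b,a)$. This proves the inequality. The equality follows by expanding. $\square$

From now on $X=L_p(0,\infty)$. For $\varepsilon\ge0$ and $x\in X$ define
$$U_x(t)=\Bigl(\varepsilon^{p+1}+\int_t^\infty|x|^p\Bigr)^{1/(p+1)},\qquad R_\varepsilon x=J\Bigl(\frac x{U_x}\Bigr),$$
with the convention $0/0=0$. Differentiating $U_x$ on the interval where it is positive, we find
$$\int_t^\infty\Bigl|\frac x{U_x}\Bigr|^p=(p+1)\bigl(U_x(t)-\varepsilon\bigr). \tag{10}$$
In particular $R_\varepsilon x\in L_q=X^*$, and
$$\|R_\varepsilon x\|\le(p+1)^{1/q}\|x\|^\gamma,\qquad\text{with equality if }\varepsilon=0. \tag{11}$$

**Lemma 4.** *The map $R_\varepsilon:X\to X^*$ is monotone for every $\varepsilon\ge0$. If $0<\varepsilon\le1$ and $x,y\in B$, then moreover*
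$$\|U_x-U_y\|_\infty^2\le q\log(2/\varepsilon)\,\langle x-y,R_\varepsilon x-R_\varepsilon y\rangle . \tag{12}$$

**Proof:** Write $U=U_x$, $V=U_y$, $P=|x/U|^{p/2}$ and $Q=|y/V|^{p/2}$. By (10), the functions $U,V$ are absolutely continuous, with $P^2=-(p+1)U'$ and $Q^2=-(p+1)V'$. Both tend to $\varepsilon$ at infinity. Hence
$$\int_0^\infty(U-V)(P^2-Q^2)=\frac{p+1}2\bigl(U(0)-V(0)\bigr)^2\ge0 .$$
Integrating the inequality of Lemma 3, we get
$$q\langle x-y,R_\varepsilon x-R_\varepsilon y\rangle\ge E:=\int_0^\infty(U+V)(P-Q)^2\ge0 .$$

Under the additional assumptions, $\varepsilon\le U,V\le2$. Since $(P+Q)^2\le-2(p+1)(U+V)'$, the Cauchy–Schwarz inequality gives, for every $t$,
$$(p+1)^2\bigl(U(t)-V(t)\bigr)^2\le\Bigl(\int_0^\infty|P^2-Q^2|\Bigr)^2\le E\int_0^\infty\frac{(P+Q)^2}{U+V}\le2(p+1)\log(2/\varepsilon)\,E .$$
This implies (12). $\square$

The next theorem shows that the exponents in Theorem 2(a) and (c) cannot be improved. Its conclusion rules out every positive constant in place of $1/4$, and every set of indices of positive upper density.

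**Theorem 3.** *Let $X=L_p(0,\infty)$ and $0<r_n\le1$. In each of the cases below there are monotone operators $T_n$ on $B$ such that $T_n$ is large at scale $r_n$ and*
$$\lim_{N\to\infty}\ \sup_{x\in B}\ \frac1N\sum_{n\le N}\lambda_{T_n}(x)=0 . \tag{13}$$

(a) *Either $1<p\le2$ and $nr_n^{p-1}\to\infty$, or $p=1$ and $n^{-1}\log r_n\to0$. In this case the $T_n$ are subdifferentials of Lipschitz convex functions on $B$.*

(b) *$1<p\le2$ and $\inf_nn^\sigma r_n>0$ for some $0<\sigma<2/(p-1)$. In this case the $T_n$ are bounded and single-valued.*

**Proof:** We define the operators separately on each block $N\le n<2N$, where $N$ is a power of $2$. They will be bounded, so it is enough to show that the means of $\lambda_{T_n}$ over the blocks tend to zero uniformly on $B$. For the indices of one block, fix pairwise disjoint infinite sets $K_n\subset\mathbf N$. Let $\chi_k$ be the indicator function of $[k,k+1)$.

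(a) Put $r=\frac12\min_{N\le n<2N}r_n$ and $M=\int_r^1s^{-p}\,ds$. The hypothesis gives $M=o(N)$. Let $\eta=\min\{1/2,\sqrt{M/N}\}$. Write
$$\xi_k(x)=\|x\chi_k\|,\qquad s_k(x)=r+\eta\int_k^\infty|x|^p,$$
and define
$$f_n(x)=\max\Bigl\{\eta\|x\|^p,\ \sup_{k\in K_n}\Bigl(\eta\int_0^k|x|^p+2\xi_k(x)-r\Bigr)\Bigr\}.$$
This function is convex, and it is $3$-Lipschitz on $B$. It can also be written as
$$f_n(x)=\eta\|x\|^p+\sup_{k\in K_n}\bigl(2\xi_k(x)-s_k(x)\bigr)^+ . \tag{14}$$

We first check that $\partial f_n$ is large at scale $2r$. Suppose $x+2rB\subset B$, and let $y=x+r\chi_k$ with $k\in K_n$. As $k\to\infty$, we have $2\xi_k(y)-s_k(y)\to r-\eta r^p>0$. Fix $k$ so large that this difference is positive. The supremum in (14) at $y$ is then positive, and it is attained at some $j\in K_n$ because $\xi_j(y)\to0$. For the unit vector $e=y\chi_j/\xi_j(y)$ and $t>0$, the definition of $f_n$ gives $f_n(y+te)\ge f_n(y)+2t$. So $f_n$ is not $1$-Lipschitz on $x+2rB$.

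Now fix $x\in B$, and call $k$ *active* if $2\xi_k\ge s_k$ at $x$. The numbers $s_k$ are nonincreasing and lie in $[r,1]$. For an active $k$,
$$\int_{s_{k+1}}^{s_k}s^{-p}\,ds\ge\frac{\eta\xi_k^p}{s_k^p}\ge\frac\eta4 .$$
Hence at most $4M/\eta$ indices are active. If $K_n$ contains no active index, then $f_n$ coincides at $x$ with its convex minorant $\eta\|\cdot\|^p$, and so $\lambda_{f_n}(x)\le2\eta$. The mean of $\lambda_{f_n}(x)$ over the block is therefore at most $2\eta+12M/(\eta N)$, which tends to zero.

(b) Fix $b$ with $\sigma/2<b<1/(p-1)$, and put
$$\varepsilon=N^{-b},\qquad\ell=\log(2/\varepsilon),\qquad\eta=\ell^{-2},\qquad r=6\eta\varepsilon^2 .$$
For large $N$ we have $r\le\varepsilon^2$, and $r\le r_n$ throughout the block. On the finitely many remaining blocks, let $T_n$ be a constant of norm $2$.

Let $I_n=\bigcup_{k\in K_n}[k,k+1)$. For $x\in B$ put
$$m_n(x)=\frac{x\,\mathbf 1_{I_n}}{\eta U_x^2+\rho_n(x)},$$
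where $\rho_n(x)$ is the least nonnegative number for which $\|m_n(x)\|\le1$. By continuity, $\|m_n(x)\|=1$ if $\rho_n(x)>0$. Define
$$D_nx=J\bigl(m_n(x)\bigr),\qquad T_n=2D_n+\frac4\ell R_\varepsilon .$$

*The map $T_n$ is monotone.* For $x,y\in B$ write $U=U_x$, $V=U_y$, $\rho=\rho_n(x)$, $\rho'=\rho_n(y)$, $P=|m_n(x)|^{p/2}$ and $Q=|m_n(y)|^{p/2}$. Apply Lemma 3 on $I_n$ with $u=\eta U^2+\rho$ and $v=\eta V^2+\rho'$. This gives
$$q\langle x-y,D_nx-D_ny\rangle\ge2\eta\int(P-Q)(U^2P-V^2Q)+(\rho+\rho')\int(P-Q)^2+(\rho-\rho')\int(P^2-Q^2).$$
The last term is nonnegative. Indeed, if $\rho>\rho'$ then $\int P^2=1\ge\int Q^2$, and the opposite case is symmetric. Further,
$$(P-Q)(U^2P-V^2Q)=(UP-VQ)^2-(U-V)^2PQ,$$
and $\int PQ\le1$. Hence, by (12),
$$\langle x-y,D_nx-D_ny\rangle\ge-\frac{2\eta}q\|U-V\|_\infty^2\ge-\frac2\ell\langle x-y,R_\varepsilon x-R_\varepsilon y\rangle ,$$
which is the required monotonicity.

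*The map $T_n$ is large at scale $r$.* Suppose $x+rB\subset B$, and let $y=x+\frac r2\chi_k$. Take $k\in K_n$ so large that $\|y\chi_k\|\ge r/3$ and $\int_k^\infty|y|^p\le r^p$. Since $r^p\le\varepsilon^{p+1}$, we have $U_y^2\le2\varepsilon^2$ on $[k,k+1)$. Therefore
$$\Bigl\|\frac{y\,\mathbf 1_{I_n}}{\eta U_y^2}\Bigr\|\ge\frac r{6\eta\varepsilon^2}=1 .$$
It follows that $\|m_n(y)\|=1$, and so $\|D_ny\|=1$. The functions $D_ny$ and $R_\varepsilon y$ never have opposite signs, so $\|T_ny\|\ge2$.

*The means are small.* The sets $I_n$ are disjoint. By (10), for $x\in B$,
$$\sum_{N\le n<2N}\|D_nx\|^q\le\eta^{-p}\int_0^\infty\frac{|x|^p}{U_x^{2p}}=(p+1)\eta^{-p}\int_\varepsilon^{U_x(0)}\frac{ds}{s^p}\le\frac{p+1}{p-1}\,\ell^{2p}N^{b(p-1)} .$$
The right-hand side is $o(N)$. By Hölder's inequality, the block means of $\|D_nx\|$ tend to zero uniformly on $B$. By (11), the remaining summand of $T_nx$ has norm at most $8/\ell$, which also tends to zero. $\square$

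The same tools determine how regular a single monotone operator must be at its best points. We say that $T$ is *$\alpha$-Hölder at $x$* if $T(x)$ is a singleton $\{x^*\}$ and there is $C$ such that $\|y^*-x^*\|\le C\|y-x\|^\alpha$ for all $y$ near $x$ and all $y^*\in T(y)$.

**Corollary 2.** *Let $1<p\le2$ and $\gamma=(p-1)/(p+1)$.*

(a) *If $0<\alpha<\gamma$, then every monotone operator on an open subset $U$ of a $p$-smooth Banach space is $\alpha$-Hölder at the points of a dense subset of $U$.*

(b) *The monotone map $R_0$ on $L_p(0,\infty)$ is bounded on bounded sets and satisfies*
$$\sup_{\|h\|=s}\|R_0(x+h)-R_0x\|\ge s^\gamma\qquad\text{for every }x\text{ and every }s>0 .$$
*Thus, for $\alpha>\gamma$, it is $\alpha$-Hölder at no point.*

**Proof:** (a) The operator $T$ is locally bounded on $U$ (see [10] or [13]). Every nonempty open subset of $U$ therefore contains a ball on which a selection $S$ of $T$ is bounded. After rescaling, Theorem 1 gives a point $x$ of this ball with $\|Sy-Sx\|\le C\|y-x\|^\alpha$ for all $y$ in the ball. For such a point $y$, any $y^*\in T(y)$, any unit vector $e$ and small $t>0$, monotonicity gives
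$$\langle e,y^*-Sx\rangle\le\langle e,S(y+te)-Sx\rangle\le C\|y+te-x\|^\alpha .$$
Let $t\to0$ and take the supremum over $e$. The case $y=x$ shows that $T(x)=\{Sx\}$.

(b) Boundedness follows from (11). The values of $R_0z$ on $(k,\infty)$ depend only on the values of $z$ there. So (11) gives
$$\|(R_0z)\mathbf 1_{(k,\infty)}\|=(p+1)^{1/q}\|z\mathbf 1_{(k,\infty)}\|^\gamma .$$
As $k\to\infty$, this quantity tends to $0$ for $z=x$ and to $(p+1)^{1/q}s^\gamma$ for $z=x+s\chi_k$. The triangle inequality completes the proof. $\square$

For $p=2$, part (b) says that the formula
$$(R_0x)(t)=x(t)\Bigl(\int_t^\infty x^2\Bigr)^{-1/3}$$
defines a monotone map on Hilbert space that is pointwise Lipschitz nowhere. Part (b) also shows that the order $\theta^\gamma$ in Lemma 1 is exact in $L_p$. We do not know whether part (a) holds at the endpoint $\alpha=\gamma$.

## References

[1] Ball K., *The plank problem for symmetric bodies*, Invent. Math. **104** (1991), 535–543.

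[2] Ball K., Carlen E.A., Lieb E.H., *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[3] Bang T., *A solution of the "plank problem"*, Proc. Amer. Math. Soc. **2** (1951), 990–993.

[4] Borwein J.M., Preiss D., *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

[5] Fabian M., *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. (3) **51** (1985), 113–126.

[6] Kadets V., *Coverings by convex bodies and inscribed balls*, Proc. Amer. Math. Soc. **133** (2005), no. 5; arXiv:math/0312133.

[7] Kenderov P.S., *Monotone operators in Asplund spaces*, C. R. Acad. Bulgare Sci. **30** (1977), 963–964.

[8] Kittaneh F., Manasrah Y., *Improved Young and Heinz inequalities for matrices*, J. Math. Anal. Appl. **361** (2010), 262–269.

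[9] Mignot F., *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.

[10] Phelps R.R., *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Mathematics, Vol. 1364, Springer-Verlag, Berlin, 1989.

[11] Pisier G., *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[12] Preiss D., Zajíček L., *Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions*, Rend. Circ. Mat. Palermo (2) Suppl. **3** (1984), 219–223.

[13] Rockafellar R.T., *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[14] Rockafellar R.T., *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[15] Veselý L., *The distance between subdifferentials in the terms of functions*, Comment. Math. Univ. Carolin. **34** (1993), 419–424.

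[16] Veselý L., *Local uniform boundedness principle for families of ε-monotone operators*, Nonlinear Anal. **24** (1995), 1299–1304.
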